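\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\vd}{\boldsymbol{\delta}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vz}{\boldsymbol{z}}

\title{A Short Convergence Proof for Iterative Scaling\\ in Curved Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

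\begin{document}
\maketitle

\begin{abstract}
The paper gives a short, self-contained proof of the theorem of Klimova and Rudas that their generalized iterative proportional fitting procedure, G-IPF, yields the maximum likelihood estimate under a relational model, with or without the overall effect. The procedure runs a scaling loop inside a bisection for an adjustment factor. Both loops are handled by one inequality, obtained by adding to a Kullback--Leibler divergence a multiple of the reverse divergence. Neither Bregman's convergence theorem nor the continuity of the fit in the adjustment factor is needed. The proof also shows that, for a model with $J$ generating subsets, the divergence between the estimate and the $n$-th fit of the bisection is at most $(J-1)/2^n$. The convergence of the multiplicative parameters and of the finite precision variant follows from the same inequality.
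\end{abstract}

\section*{Introduction}

The models considered here have the log-linear form
\begin{equation}\label{model}
\log \vd = \A'\vbeta ,
\end{equation}
where $\vd$ lists the Poisson intensities or the multinomial probabilities of finitely many cells, and the rows of $\A$ indicate arbitrary subsets of the cells. These are the relational models of \citet*{KRD}.

A model of this kind need not contain a normalizing constant. If it does not, and if it is a model for probabilities, it is a curved exponential family. The subset sums of the maximum likelihood estimate (MLE) are then an unknown multiple of the observed ones, so the iterative proportional fitting (IPF) of \citet{DS} has no known target. \citet{KR} resolved this with a nested procedure, G-IPF. Its inner loop, IPF($\gamma$), fits $\gamma$ times the observed subset sums, and its outer loop searches by bisection for a $\gamma$ at which the fit sums to $1$. Their main theorem (Theorem 3.7 in the arXiv version, whose numbering is used in references below) says that G-IPF yields the MLE whenever the MLE exists and is unique.

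Section \ref{prelim} sets the notation and derives the likelihood equations. Section \ref{earlier} lists the tools on which the existing proofs depend, and says which ideas are taken from them.

The new proof is given in Section \ref{main}. Its central step compares the MLE $\hat\vp$, whose adjustment factor is $\hat\gamma$, with the limit $\vd^*_\gamma$ of the inner loop:
\[
D(\hat\vp\,\|\,\vd^*_\gamma)\;\le\;\Bigl(1-\frac{\hat\gamma}{\gamma}\Bigr)\Bigl(\sum_i\delta^*_\gamma(i)-1\Bigr).
\]
Because the divergence on the left is non-negative, everything needed about the outer loop can be read off this line. A fit that sums to $1$ is the MLE. Any other total tells on which side of $\hat\gamma$ the trial value lies. Finally, the fit tends to the MLE as $\gamma\to\hat\gamma$. The lemma behind this inequality also gives the convergence of the inner loop. Only calculus and linear algebra are assumed.

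\section{Preliminaries}\label{prelim}

Let $\I$ be a finite set of cells, and let $S_1,\dots,S_J$ be non-empty subsets of $\I$. Their indicators $A_1,\dots,A_J$ form the rows of $\A=(a_{ji})$, which may have any rank. With $\one$ denoting a row of $1$'s, $\one\vx$ is the total of a vector $\vx$, and $A_j\vx$ is its $j$-th subset sum. Logarithms, exponentials and ratios of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. Put
\[
\M=\{\vx\in\mathbb{R}^{\I}_{>0}:\ \log\vx=\A'\vbeta \text{ for some } \vbeta\in\mathbb{R}^J\}.
\]
If the rows of $\mathbf D$ form a basis of the kernel of $\A$, a positive $\vx$ belongs to $\M$ exactly when $\mathbf D\log\vx=\boldsymbol 0$. The model for intensities is $\M$. The model for probabilities consists of the $\vp\in\M$ with $\one\vp=1$. In the latter model every cell is required to lie in some $S_j$, since otherwise (\ref{model}) would give it probability $1$. The overall effect is said to be present if $\one$ is in the row space of $\A$.

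Let $\vq$ be the vector of observed counts in the case of intensities, and of observed proportions in the case of probabilities. Every MLE $\hat\vd$ satisfies the likelihood equations
\begin{equation}\label{score}
\A\hat\vd=\hat\gamma\,\A\vq\qquad\text{for some }\hat\gamma>0,
\end{equation}
where $\hat\gamma$ is called the adjustment factor \citep{KRD}. Indeed, for intensities the gradient of the log-likelihood $\vq'\A'\vbeta-\one\exp(\A'\vbeta)$ vanishes at the maximum, which gives (\ref{score}) with $\hat\gamma=1$. For probabilities, $\vq'\A'\vbeta$ is maximized subject to $\one\exp(\A'\vbeta)=1$. The gradient of the constraint is the positive vector $\A\hat\vd$, so Lagrange's rule gives $\A\vq=\mu\A\hat\vd$. Here $\mu>0$, because $\A\vq$ is non-negative and non-zero. If the overall effect is present, (\ref{score}) implies $\one\hat\vd=\hat\gamma\,\one\vq$, and again $\hat\gamma=1$.

The Kullback--Leibler divergence of two positive vectors with arbitrary totals is
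\begin{equation}\label{div}
D(\vw\|\vx)=\one\vx-\one\vw-\vw'\log(\vx/\vw)
=\sum_{i\in\I}w(i)\,\varphi\Bigl(\log\frac{x(i)}{w(i)}\Bigr),
\end{equation}
where $\varphi(s)=e^s-1-s$. The function $\varphi$ tends to infinity with $|s|$, and on any bounded interval it is at least a positive multiple of $s^2$. Hence $D(\vw\|\vx)\ge0$, with equality only if $\vx=\vw$. Moreover, as long as $\log\vw$ and $D(\vw\|\vx)$ stay bounded, so does $\log\vx$, and
\begin{equation}\label{quad}
\|\log(\vx/\vw)\|^2\le C\,D(\vw\|\vx),
\end{equation}
with $C$ depending only on these bounds.

\section{What do the existing proofs require?}\label{earlier}

\citet{KR} identify each step of IPF($\gamma$) as a Bregman projection, and then invoke the theorem of \citet{Bregman} on successive projections. For the outer loop, they show that the total of the fit is on opposite sides of $1$ at the two ends of an interval. They use compactness and uniqueness to show that the fit is continuous in $\gamma$, and apply the intermediate value theorem. The root is recognized as the MLE by means of the characterization in \citet{KRD}.

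Other routes to the inner loop are known. For conventional IPF, one can follow the ascent of the likelihood \citep{Haberman,Lauritzen} or use the geometry of $I$-projections \citep{Csiszar}, and then identify the limit points. \citet[Theorem 2]{ST} treat the loop as coordinate descent. Assuming that the likelihood has a unique finite maximizer $\vbeta$, they obtain the convergence of the parameters from the theory of \citet{LT}. \citet{KK} adapt the argument of \citet{DR} to a simultaneous update for models without the overall effect. These arguments concern a fixed value of $\gamma$.

For the outer loop, the closest later result appears to be Lemma 1 of \citet{Forcina}. It concerns a dual procedure, in which the total is held at $1$ and one odds ratio constraint is released. The function whose root is sought is shown there to be increasing in $\gamma$, by differentiating through the mixed parameterization of an exponential family.

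Three ideas are borrowed from this literature. The telescoping identity (\ref{drop}) is the classical likelihood ascent, in the form used by \citet{DR}, \citet{Csiszar} and \citet{KK}. The case $t=1$ of Lemma \ref{key} is a quantitative form of the usual uniqueness argument for log-linear models. The proof of Theorem \ref{param} follows the error bound method of \citet{LT}. What seems to be new is the free weight $t$ in Lemma \ref{key}, which allows vectors with \emph{proportional} subset sums to be compared as easily as vectors with equal ones. With it, the proof needs no projections, subsequences or derivatives in $\gamma$, no continuity lemma or intermediate value theorem, and no converse of (\ref{score}).

\section{Convergence of iterative proportional fitting in relational models}\label{main}

The three algorithms in this section are those of \citet{KR}. Fix $\gamma>0$ and write $\vb=\gamma\A\vq$ for the vector of target subset sums.

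\begin{center}\textbf{IPF($\gamma$) Algorithm:}\end{center}
\noindent Start with all components of $\vd^{(0)}\in\mathbb{R}^{\I}$ and $\vth^{(0)}\in\mathbb{R}^J$ equal to $1$. For $d=0,1,\dots$:
\begin{itemize}
\item[] {\tt Step 1}: Take the $j\in\{1,\dots,J\}$ congruent to $d+1$ modulo $J$, and let $r_d=b_j/A_j\vd^{(d)}$.
\item[] {\tt Step 2}: Obtain $\vd^{(d+1)}$ and $\vth^{(d+1)}$ by multiplying the components $\delta^{(d)}(i)$, $i\in S_j$, and $\theta^{(d)}(j)$ by $r_d$.
\end{itemize}

\noindent If all targets are met at some stage, the sequences are constant from then on, so a finite stop needs no separate treatment. Step 2 preserves the relation $\log\vd^{(d)}=\A'\log\vth^{(d)}$, and thus all iterates are in $\M$. The following lemma compares any two members of $\M$.

\begin{lemma}\label{key}
There is a constant $\kappa$, depending only on $\A$, such that for all $\vw,\vx\in\M$ and $t>0$,
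\[
D(\vw\|\vx)\le(1-t)(\one\vx-\one\vw)+\kappa\,\|t\A\vx-\A\vw\|\,\|\log(\vx/\vw)\|.
\]
\end{lemma}

\begin{proof}
Let $\vv=\log(\vx/\vw)$. By (\ref{div}),
\[
D(\vw\|\vx)\le D(\vw\|\vx)+t\,D(\vx\|\vw)=(1-t)(\one\vx-\one\vw)+(t\vx-\vw)'\vv .
\]
The vector $\vv$ is in the range of $\A'$, so $\vv=\A'\vbeta$ with $\|\vbeta\|\le\kappa\|\vv\|$, where $\kappa$ is the norm of the pseudoinverse of $\A'$. The last term equals $(t\A\vx-\A\vw)'\vbeta$, and the Cauchy--Schwarz inequality applies.
\end{proof}

The choice $t=1$ settles the inner loop.

\begin{theorem}\label{inner}
Suppose that $\A\vz=\gamma\A\vq$ for some positive vector $\vz$. Then $\vd^{(d)}$ converges, and its limit $\vd^*_\gamma$ is the only vector in $\M$ with $\A\vd^*_\gamma=\gamma\A\vq$.
\end{theorem}

\begin{proof}
As $\vb=\A\vz$ is positive, the iterates are well defined. The $d$-th update adds $\log r_d$ to the logarithm of each cell of $S_j$, and adds $b_j-b_j/r_d$ to the total. By (\ref{div}),
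\begin{equation}\label{drop}
D(\vz\|\vd^{(d)})-D(\vz\|\vd^{(d+1)})=b_j/r_d-b_j+b_j\log r_d=b_j\,\varphi(-\log r_d)\ge0 .
\end{equation}
Thus $D(\vz\|\vd^{(d)})$ decreases to a limit. Consequently, $\log\vd^{(d)}$ is bounded and $r_d\to1$.

Each subset sum is set to its target once in any $J$ consecutive updates, and the $k$-th update multiplies it by a factor between $1$ and $r_k$. Therefore, for every $j$ and all $d\ge J$,
\begin{equation}\label{resid}
\bigl|\log(A_j\vd^{(d)}/b_j)\bigr|\le\sum_{k=d-J}^{d-1}|\log r_k| ,
\end{equation}
and so $\A\vd^{(d)}\to\vb$. Lemma \ref{key} with $t=1$ now gives $D(\vd^{(d)}\|\vd^{(e)})\to0$ as $d,e\to\infty$. By (\ref{quad}), $\log\vd^{(d)}$ is a Cauchy sequence in the range of $\A'$. Hence $\vd^{(d)}$ converges to a member of $\M$, whose subset sums are $\vb$. By the same lemma, two such members have divergence $0$ and coincide.
\end{proof}

The choice $t=\hat\gamma/\gamma$ relates the limit to the MLE.

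\begin{corollary}\label{compare}
Let $\hat\vd$ be an MLE, with adjustment factor $\hat\gamma$. Then IPF($\gamma$) converges for every $\gamma>0$, and
\begin{equation}\label{central}
D(\hat\vd\|\vd^*_\gamma)\le(1-\hat\gamma/\gamma)\,(\one\vd^*_\gamma-\one\hat\vd).
\end{equation}
In particular, $\vd^*_\gamma=\hat\vd$ if $\gamma=\hat\gamma$ or if $\one\vd^*_\gamma=\one\hat\vd$. For intensities, and for probabilities with the overall effect, $\vd^*_1=\hat\vd$.
\end{corollary}

\begin{proof}
By (\ref{score}), Theorem \ref{inner} applies with $\vz=(\gamma/\hat\gamma)\hat\vd$. In Lemma \ref{key}, take $\vw=\hat\vd$, $\vx=\vd^*_\gamma$ and $t=\hat\gamma/\gamma$. Then $t\A\vx=\A\vw$, which leaves (\ref{central}). In each of the listed cases its right hand side is $0$.
\end{proof}

The next statement, Theorem 3.4 of \citet{KR}, is not used for the main theorem. When $\A$ has full row rank, it is immediate from Theorem \ref{inner}, because $\log\vth^{(d)}$ is then a linear function of $\log\vd^{(d)}$. The original argument rests on the ratios of consecutive values tending to $1$, which by itself does not imply convergence. The following proof covers every rank.

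\begin{theorem}\label{param}
Under the assumption of Theorem \ref{inner}, $\vth^{(d)}$ converges to a positive vector $\vth^*_\gamma$, and $\delta^*_\gamma(i)=\prod_{j}\theta^*_\gamma(j)^{a_{ji}}$ for every $i\in\I$.
\end{theorem}

\begin{proof}
Let $E_d=D(\vd^*_\gamma\|\vd^{(d)})$, and let $C_1,\dots,C_4$ denote positive constants that do not depend on $d$. Since $\log r_d$ is bounded, (\ref{drop}) with $\vz=\vd^*_\gamma$ gives
\begin{equation}\label{steps}
(\log r_d)^2\le C_1(E_d-E_{d+1}).
\end{equation}
Lemma \ref{key} with $t=1$ and (\ref{quad}) give $E_d\le C_2\|\A\vd^{(d)}-\vb\|\sqrt{E_d}$. The subset sums are bounded, so by (\ref{resid}) and (\ref{steps}), for $d\ge J$,
\[
E_d\le C_2^2\,\|\A\vd^{(d)}-\vb\|^2\le C_3\sum_{k=d-J}^{d-1}(\log r_k)^2\le C_4(E_{d-J}-E_d).
\]
Thus $E_d\le\frac{C_4}{1+C_4}E_{d-J}$, and $E_d$ decays geometrically. By (\ref{steps}), $\sum_d|\log r_d|<\infty$, so $\log\vth^{(d)}$ converges. The product formula is obtained by passing to the limit in $\log\vd^{(d)}=\A'\log\vth^{(d)}$.
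\end{proof}

When $\hat\gamma$ is unknown, it is searched for as follows.

\begin{center}\textbf{G-IPF Algorithm:}\end{center}
\noindent Compute $\vd^*_1$, and return it if the model is for intensities or if $\one\vd^*_1=1$. Otherwise, start with the interval $[\gamma_L,\gamma_R]$, where
\[
\gamma_L=\frac{1}{\sum_jA_j\vq},\qquad \gamma_R=\frac{1}{\max_jA_j\vq}.
\]
For $n=1,2,\dots$:
\begin{itemize}
\item[] {\tt Step 1}: Compute $\vp_n=\vd^*_{\gamma_n}$ at the midpoint $\gamma_n$ of the current interval.
\item[] {\tt Step 2}: If $\one\vp_n=1$, return $\vp_n$. If $\one\vp_n<1$, keep the right half of the interval, and if $\one\vp_n>1$, keep the left half.
\end{itemize}

\noindent If the loop never stops, its result is understood as the limit of the $\vp_n$. The main theorem can now be proved, together with an error bound.

\begin{theorem}\label{outer}
Let $\hat\vd$ be an MLE under the relational model generated by $\A$. If G-IPF stops, it returns $\hat\vd$. Otherwise, $\vp_n\to\hat\vd$. Every $\vp_n$ that is computed satisfies
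\[
D(\hat\vd\|\vp_n)\le (J-1)/2^{n}.
\]
\end{theorem}

\begin{proof}
By Corollary \ref{compare}, any vector that is returned equals $\hat\vd$. It remains to follow the bisection, in which $\one\hat\vd=1$. Every cell lies in some subset, so $\max_jA_j\vx\le\one\vx\le\sum_jA_j\vx$ for positive $\vx$. In particular,
\begin{equation}\label{total}
\gamma/\gamma_R\le\one\vd^*_\gamma\le\gamma/\gamma_L .
\end{equation}
For $\gamma=\hat\gamma$, this says that $\hat\gamma\in[\gamma_L,\gamma_R]$.

If $\one\vp_n\ne1$, the left hand side of (\ref{central}) at $\gamma=\gamma_n$ is positive, so $\one\vp_n-1$ and $\gamma_n-\hat\gamma$ have the same sign. Hence the half that is kept always contains $\hat\gamma$, and $|\gamma_n-\hat\gamma|\le(\gamma_R-\gamma_L)/2^n$. By (\ref{total}), both $\one\vp_n$ and $1$ lie in $[0,\gamma_n/\gamma_L]$. Since $\gamma_R\le J\gamma_L$, (\ref{central}) gives
\[
D(\hat\vd\|\vp_n)\le\frac{|\gamma_n-\hat\gamma|}{\gamma_n}\cdot\frac{\gamma_n}{\gamma_L}\le\frac{\gamma_R-\gamma_L}{2^n\gamma_L}\le\frac{J-1}{2^n}.
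\]
Convergence follows from (\ref{quad}).
\end{proof}

The uniqueness of the MLE, assumed by \citet{KR}, was not used. It is a consequence, because the result of G-IPF equals every MLE. Existence is assumed, as in their theorem. Data for which the estimate exists only in the closure of the model are treated by \citet{KRclosure}, and are not considered here.

\medskip

For computations in finitely many steps, let IPF($\gamma,\epsilon$) return the first iterate of IPF($\gamma$) with $|A_j\vd^{(d)}-\gamma A_j\vq|<\epsilon$ for all $j$.\footnote{In \citet{KR}, the test is printed with a non-strict inequality, and the index of the returned iterate is one less than that of the tested one. The reading adopted here is the one on which the proof of their Theorem 3.8 relies. With a non-strict test, Theorem \ref{eps} holds with $\le$ in the bound for the subset sums.}

\begin{center}\textbf{G-IPF($\epsilon$) Algorithm:}\end{center}
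\noindent For intensities, return the result of IPF($1,\epsilon$). For probabilities, make the following calls in order, and return the first result whose total differs from $1$ by less than $\epsilon$:
\begin{itemize}
\item[] {\tt Step 1}: Call IPF($1,\epsilon$).
\item[] {\tt Step 2}: For $T=1,2,\dots$, call IPF($\gamma,\epsilon/T$) at each grid point $\gamma=\gamma_L+k(\gamma_R-\gamma_L)/T$, $k=0,\dots,T$.
\end{itemize}

\noindent Denote the returned vector by $\hat\vd_\epsilon$, and the value of $\gamma$ that produced it by $\hat\gamma_\epsilon$.

\begin{theorem}\label{eps}
Suppose that the MLE $\hat\vd$ exists. Then G-IPF($\epsilon$) stops for every $\epsilon>0$. Its result is in $\M$ and satisfies $|A_j\hat\vd_\epsilon-\hat\gamma_\epsilon A_j\vq|<\epsilon$ for all $j$ and, for probabilities, $|\one\hat\vd_\epsilon-1|<\epsilon$. Moreover, $\hat\vd_\epsilon\to\hat\vd$ as $\epsilon\to0$.
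\end{theorem}

\begin{proof}
Each call stops, by Theorem \ref{inner} with $\vz=(\gamma/\hat\gamma)\hat\vd$. The values of $\gamma$ lie in a fixed compact subset of $(0,\infty)$, on which $\log\vz$ and $D(\vz\|\vd^{(0)})$ are bounded. By (\ref{drop}), the logarithms of the iterates are therefore bounded uniformly over all calls and all $\epsilon$.

Suppose that the algorithm does not stop, and let $\vx_T$ be the result of the call in round $T$ at a grid point nearest to $\hat\gamma\in[\gamma_L,\gamma_R]$. Then $\A\vx_T\to\hat\gamma\A\vq=\A\hat\vd$. Lemma \ref{key} with $t=1$ and (\ref{quad}) give $\vx_T\to\hat\vd$, so $\one\vx_T\to1$, a contradiction.

The result is an iterate, and hence is in $\M$. The two inequalities are the stopping conditions. Finally, apply Lemma \ref{key} with $\vw=\hat\vd$, $\vx=\hat\vd_\epsilon$ and $t=\hat\gamma/\hat\gamma_\epsilon$. The first term is $0$ for intensities, and at most $|1-t|\epsilon$ for probabilities. In the second, $\|t\A\vx-\A\vw\|\le t\sqrt J\,\epsilon$. Thus $D(\hat\vd\|\hat\vd_\epsilon)=O(\epsilon)$, and (\ref{quad}) completes the proof.
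\end{proof}

\end{document}
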